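# Completing Any Noisy Matrix at Its Own Best Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Any low-rank matrix can be completed if its entries are sampled according to its leverage scores. This leaves two questions open. When the entries are noisy, what is the best way to sample a given matrix? And can that way be found without knowing anything about the matrix?

We answer both, up to logarithmic factors, when the noise level is comparable to the largest entry. We associate with every $n\times n$ matrix $M$ and budget $m$ a number $R_m(M)$, defined by an explicit convex program. One polynomial-time adaptive procedure attains squared Frobenius error $O(R_m(M))$ from $m\cdot\mathrm{polylog}(n+m)$ queries, for *every* bounded $M$. It needs no assumption on rank, coherence or condition number. No procedure with $m$ queries does better throughout a small neighborhood of $M$, even if it is told $M$. Coherence turns out to help: at rank $r$, the error can be smaller than the usual minimax rate by a factor $n/r$. Leverage scores do not determine the best rate. On power-law matrices, sampling by the exact scores can need about $n^2$ queries where our procedure needs about $n^{3/2}$.

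## 1 Introduction

Most guarantees for matrix completion assume uniformly sampled entries and a matrix whose singular vectors are spread out. Chen, Bhojanapalli, Sanghavi and Ward (2015) showed that the second assumption can be dropped if the first is changed. When entry $(i,j)$ is sampled in proportion to the sum of its row and column leverage scores, every rank-$r$ matrix is recovered from $O(nr\log^2 n)$ exact entries. Since the scores are rarely known, they proposed learning them from a first batch of samples. Their experiments, with and without noise, suggested that little is lost by doing so.

With noise, the choice of sampling distribution affects the accuracy of the answer, and some matrices can be estimated far more accurately than others. One would like to know the best accuracy available for each matrix, and the price of having to discover where to sample.

**In this paper,** we identify that accuracy and show that the price is polylogarithmic. The results are as follows.

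1. A single adaptive procedure estimates every bounded matrix with error $O(R_m(M))$ (Theorem 2). Here $R_m(M)$ is the risk of an oracle that knows $M$ and uses this knowledge to pick the best columns, and the best rows, to measure.

2. This rate cannot be improved near any matrix, by any adaptive procedure (Theorem 4).

3. At rank $r$, the factor $nr$ in the classical error bound is replaced by a design constant of the singular subspaces, which lies between $r^2$ and $nr$ (Corollary 3). Perfectly incoherent matrices are the hardest ones.

4. On power-law matrices, the procedure needs polynomially fewer queries than any estimator based on leveraged sampling with the exact scores (Theorem 5).

The analysis rests on the duality between the $\ell_{1,2}$ and $\ell_{\infty,2}$ matrix norms. The first measures the cost of reconstructing a matrix from noisy columns. The second measures how accurately all columns must be scored in order to find good ones. We show that the two tasks need nearly the same number of queries.

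## 2 Related Work

*Leveraged and adaptive sampling:* For exact entries and known scores, the optimal sample counts were determined by Hariri (2026). Eftekhari, Wakin and Ward (2018) analyze a two-phase method for moderately coherent matrices. The adaptive methods of Krishnamurthy and Singh (2014), Balcan and Zhang (2016) and Wang and Singh (2018) allow one of the two singular subspaces to be coherent. These works aim to remove the penalty for coherence.

*Noisy completion:* Under uniform sampling with replacement, bounded entries and unit noise, the minimax squared Frobenius error at rank $r$ is of order $n^3r/m$ for $m\ge nr$, up to logarithms (Koltchinskii, Lounici and Tsybakov, 2011; Negahban and Wainwright, 2012). Closest to our setting, Stojanovic, Jedra and Proutiere (2024) estimate leverage scores from noisy queries and then measure rows and columns drawn by those scores. Their guarantee is entrywise and is governed by spikiness and condition number. Jalan et al. (2025) choose rows and columns by optimal design, with the subspaces supplied by a second matrix. We know of no earlier procedure that attains the best rate of each individual matrix.

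*Optimal design:* The constant in Corollary 3 is the classical A-optimal criterion (Elfving, 1952). The equivalence between its Bayesian form and a squared group-lasso problem is due to Sagnol and Pauwels (2019). Bien, Xu and Mahoney (2010) use a group lasso to select columns of a known matrix. Our task is to solve such a design problem when the regressors are the unknown matrix itself.

*Randomized tools:* We use column sampling by squared norm (Frieze, Kannan and Vempala, 2004), its repetition on residuals (Deshpande et al., 2006), the method of Frank and Wolfe (1956), and the median device of Nemirovsky and Yudin (1983). Lemma 7 adapts the precision sampling idea of Andoni, Krauthgamer and Onak (2011).

### 2.1 Organization

Section 3 states the upper and lower bounds. Section 4 describes the procedure, and Section 5 compares it with leveraged sampling. All proofs are in the appendices.

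## 3 Main Results

Let $M\in\mathbb R^{n\times n}$ with $n\ge2$. A *query* at $(i,j)$ returns $M_{ij}$ plus independent noise of mean zero and variance at most one. Queries may depend on earlier answers, and an entry may be queried repeatedly.

We write $X_{i\cdot}$ and $X_{\cdot j}$ for rows and columns, $\|X\|_\infty=\max_{i,j}|X_{ij}|$, and $\|X\|_{1,2}=\sum_i\|X_{i\cdot}\|_2$. Throughout, $\lambda=n^2/m$.

**Definition 1 (Design Risk).** For $m\ge1$, let
$$\rho_m(M)=\min_{W\in\mathbb R^{n\times n}}\Big\{\|M-MW\|_F^2+\lambda\|W\|_{1,2}^2\Big\},\qquad R_m(M)=\rho_m(M)+\rho_m(M^\top).\tag{1}$$

To interpret (1), suppose each entry of column $j$ is queried $\pi_j$ times, with $\sum_j\pi_j=m/n$. Let $Y$ hold the averaged answers. For noise of variance one, the estimate $YW$ has expected squared error
$$\|M-MW\|_F^2+n\sum_j\|W_{j\cdot}\|_2^2/\pi_j .$$
By Cauchy–Schwarz, the minimum over $W$ and real $\pi\ge0$ is $\rho_m(M)$. Both optimal choices depend on $M$. Our main theorem says that this knowledge is not needed.

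**Theorem 2.** *Let $a,m\ge1$ and $\delta\in(0,1/2)$. There is a procedure, given only $n,m,a,\delta$, that makes at most $\tilde O(a^2m\log(1/\delta))$ queries and has the following property. For every $M$ with $\|M\|_\infty\le a$, its output satisfies*
$$\|\hat M-M\|_F^2\le C\,R_m(M)$$
*with probability at least $1-\delta$. Here $C$ is universal and $\tilde O$ hides a fixed power of $\log(n+a^2m)$. The running time is polynomial in $n$, $a^2m$ and $\log(1/\delta)$.*

Running time is counted in real arithmetic, with an SVD taking polynomial time.

For $V\in\mathbb R^{n\times r}$ with orthonormal columns, let $\mu(V)=\frac nr\max_j\|V_{j\cdot}\|_2^2$ be its coherence. Define
$$\mathcal A(V)=\min_{p}\ \operatorname{tr}\big(V^\top\operatorname{diag}(p)V\big)^{-1},$$
where $p$ ranges over probability vectors.

**Corollary 3.** *If $M$ has rank $r$ and compact SVD $U\Sigma V^\top$, the error in Theorem 2 is at most*
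$$C\,\frac{n^2}{m}\big(\mathcal A(U)+\mathcal A(V)\big).$$
*Moreover,*
$$\frac{nr}{\mu(V)}\le\mathcal A(V)\le nr,\qquad \tfrac12\min\{\lambda\mathcal A(V),\sigma_r(M)^2\}\le\rho_m(M)\le\lambda\mathcal A(V).$$

Several comments are in order.

**(A)** Taking $\pi$ uniform gives $R_m(M)\le2\sum_k\min\{\sigma_k(M)^2,n^3/m\}$ for every $M$; see (9). So Theorem 2 recovers the classical rates for exactly and approximately low-rank matrices, up to logarithms. It can be much better. At rank one, $\mathcal A(V)=n/\mu(V)$ exactly. At rank $r$, $\mathcal A(V)$ can be as small as $r^2$.

**(B)** Leverage scores do not determine the rate. Let $n\ge4$ be even, and use each sign equally often in the following two matrices.

- $V$ has rows $(1/\sqrt3,0)$ and $(0,1/\sqrt3)$, followed by rows $\sqrt{2/(3(n-2))}\,(1,\pm1)$.
- $V'$ has the row $(1/\sqrt3,0)$ twice, followed by rows $(1/\sqrt3,\pm1)/\sqrt{n-2}$.

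Their leverage scores are identical, but $\mathcal A(V)\le12$ and $\mathcal A(V')\ge n-2$.

**(C)** The factor $a^2$ cannot be removed. Let $M$ have a single nonzero entry $a\le n$ at an unknown position, so that $R_m(M)\le2\lambda$. If $m$ is a large multiple of $n^2/a^2$, the conclusion of Theorem 2 locates that entry. This takes $\Omega(n^2)=\Omega(a^2m)$ queries.

**(D)** Our upper and lower bounds match when $a$ is polylogarithmic. They do not address exact recovery, or the model in which an entry can be seen only once. The procedure uses many rounds, and the power of the logarithm is large.

### 3.1 Necessity of the Design Risk

No lower bound can hold at a single matrix, since a procedure may simply output that matrix. We therefore prove a local minimax bound. Let $\mathcal N_m(M)$ be the set of matrices $M'$ such that
$$\operatorname{rank}M'\le\operatorname{rank}M,\qquad \|M'-M\|_F^2\le10R_m(M),$$
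$$\|M'-M\|_\infty\le4\sqrt{\log n}\,\|M\|_\infty,\qquad R_m(M')\le60R_m(M).$$

**Theorem 4.** *Suppose the noise is standard Gaussian. Fix any $M$ and any adaptive procedure that makes at most $m$ queries. The procedure may depend on $M$. There is a matrix $M'\in\mathcal N_m(M)$ on which its output satisfies*
$$\|\hat M-M'\|_F^2\ge R_m(M)/100$$
*with probability at least $1/3$.*

If $\|M\|_\infty\le1$, Theorem 2 with $a=1+4\sqrt{\log n}$ gives error $O(R_m(M))$ on all of $\mathcal N_m(M)$ from $\tilde O(m)$ queries. One procedure is thus optimal around every bounded matrix at once, up to a constant in the error and logarithms in the budget.

## 4 A Multi-Phase Sampling Procedure

Let $d$ be a guess for $\|W\|_{1,2}$ in (1). The procedure builds a subspace of dimension $\tilde O(d)$ that nearly contains the columns of $M$, and another for the rows. Only $\tilde O(d^2)$ coefficients then remain, and uniform sampling estimates each with variance about $\lambda$.

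A subspace is grown by a routine $\mathrm{Halve}$, which reduces the residual norm from $\tau$ to $\tau/2$. It first samples $\tilde O(d)$ target columns that represent the residual. These may be too faint to measure directly. It therefore synthesizes them from other columns, by Frank–Wolfe steps on an $\ell_{1,2}$ ball.

Each step needs the correlation of every column with the current error, to accuracy about $\tau^2/d$. We show that $\tilde O(m/n)$ queries per column give accuracy $\tau\sqrt\lambda$. This suffices as long as $\tau^2\ge\lambda d^2$, which is the penalty in (1).

> **Algorithm 1** (for $a=1$ and constant success probability)
>
> **Step 1.** For each $d\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$:
>
> - Start with an empty orthonormal basis $Q$ and $\tau=n$. While $\tau\ge d\sqrt\lambda$, replace $Q$ by $\mathrm{Halve}(Q,d,\tau)$ and $\tau$ by $\tau/2$.
> - Do the same for $M^\top$, obtaining $Q'$.
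> - Form a fresh unbiased estimate $\tilde M$ from uniform samples, and set $M_d=QQ^\top\tilde MQ'Q'^\top$.
>
> **Step 2.** Project another fresh uniform estimate onto the linear span of the matrices $M_d$.
>
> **Output** this projection, or zero if its squared norm is at most a fixed multiple of $\lambda$.

Appendix A specifies $\mathrm{Halve}$ and all sample sizes.

## 5 Comparison with Leveraged Sampling

We consider a rank-one version of the power-law matrices in the experiments of Chen et al. (2015), with standard Gaussian noise. Fix $0\le\alpha<1/2$ and let $u_i=i^{-\alpha}$. Let $\mathcal P_\alpha$ consist of the matrices $xy^\top$, where $x$ and $y$ are signed permutations of $u$.

A method *succeeds* if, for each $M\in\mathcal P_\alpha$, it achieves $\|\hat M-M\|_F^2\le\frac{1-2\alpha}{20}\|M\|_F^2$ with probability at least $0.9$.

Let $N_{ij}$ count the queries at $(i,j)$, and let $\nu_j$ be the leverage score of column $j$. Call a rule *leveraged* if it fixes its queries from the exact scores, with $\mathbb EN_{ij}=s_i+t_i\nu_j$ for some $s_i,t_i\ge0$. This covers drawing entries in proportion to the sum or the product of the two scores. It also covers drawing whole rows and columns, with replacement, by their scores.

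**Theorem 5.** *The following hold, with constants depending on $\alpha$ and with no restriction on the estimator.*

1. *The procedure of Theorem 2 succeeds with $\tilde O(n^{1+2\alpha})$ queries, and every method needs $\Omega(n^{1+2\alpha})$.*
2. *Every non-adaptive rule that does not depend on $M$ needs $\Omega(n^{1+4\alpha})$ queries.*
3. *Every leveraged rule needs $\Omega(n^{1+4\alpha})$ queries if $\alpha<1/4$, $\Omega(n^2/\log n)$ if $\alpha=1/4$, and $\Omega(n^2)$ if $\alpha>1/4$.*

Leveraged rules send queries to columns in proportion to their energy. For $\alpha<1/2$, most of the energy lies in the many weak columns, whereas the best information about each row is in the few strong ones.

## Appendix A. Proof of Theorem 2

We first reduce the theorem to a guarantee for $\mathrm{Halve}$. That guarantee is derived in Section A.1 from four lemmas, which are proved in Section A.2.

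Dividing all answers by $a$ and replacing $m$ by $a^2m$ reduces the problem to $a=1$, because $a^2R_{a^2m}(M/a)=R_m(M)$. Each answer then has second moment at most 2.

Let $L=\log(n+m)$ and $h=c_0/L$, where $c_0$ is a small constant. The *cost* of a routine is its expected number of queries. By *w.h.p.* we mean with failure probability at most $(n+m)^{-c}$, for a constant $c$ as large as we wish. We use polynomially many such events, so their total failure probability is at most $h$.

**Readings.** To *read $M_{ij}$ at variance $v$*, query it a $\mathrm{Poisson}(2/v)$ number of times and multiply the sum of the answers by $v/2$. The result is unbiased, has variance at most $v$, and has cost $2/v$. This holds for every $v>0$, however large. Vectors and matrices are read entry by entry, and all readings are independent.

**Medians.** Suppose a random vector lies within distance $s$ of $x$ with probability at least $3/4$. Take $O(\log(1/\delta))$ independent copies. Among balls centered at a copy and containing more than half of the copies, choose the smallest. By Hoeffding's inequality and the triangle inequality, its center is within $3s$ of $x$ with probability $1-\delta$. In particular, an estimator with mean squared error $s^2$ yields error at most $6s$ w.h.p., at $O(L)$ times the cost.

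**Proposition 6.** *Let $d\le2n$ be a positive integer, let $\tau\ge d\sqrt\lambda$, and let $Q$ have $\tilde O(d)$ orthonormal columns. The routine $\mathrm{Halve}(Q,d,\tau)$ has cost $\tilde O(m)$ and appends $O(Ld)$ columns to $Q$. Suppose further that $\|(I-QQ^\top)M\|_F\le\tau$, and that some $W$ satisfies*
$$\|W\|_{1,2}\le d,\qquad\|M-MW\|_F\le\varepsilon .$$
*Then the new basis satisfies $\|(I-QQ^\top)M\|_F\le\tau/2$, except with probability $O(h+\varepsilon^2/\tau^2)$. The constant in this last bound does not depend on $c_0$.*

**Cost of Algorithm 1.** There are $O(L)$ values of $d$, each with $O(L)$ calls to $\mathrm{Halve}$. The bases $Q,Q'$ therefore have $K,K'=O(L^2d)$ columns. Let $\tilde M$ be a reading of $M$ at variance $\lambda d^2/(1+KK')$. In Step 2, use a reading at variance $\lambda/L$. The total cost is $\tilde O(m)$. We stop the algorithm if it exceeds 100 times this bound, which happens with probability at most $1/100$.

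**Error of Algorithm 1.** Put $\varepsilon^2=R_m(M)$. Comparing with $W=I$ shows that the minimizers in (1), for $M$ and for $M^\top$, have $\ell_{1,2}$ norm at most $n$. Let $d\ge1$ be the least power of two that bounds both norms. This value is tried in Step 1, and $\lambda d^2\le4\varepsilon^2+\lambda$.

Let $\tau_*=\max\{C_1\varepsilon,d\sqrt\lambda\}$. Initially the residual norm is $\|M\|_F\le n$. The values of $\tau$ decrease geometrically, so all calls with $\tau\ge\tau_*$ succeed except with probability $O(Lh+C_1^{-2})$. This is below $1/100$ for suitable $c_0$ and $C_1$. Later calls only enlarge the subspaces. Both residual norms therefore end at most $\tau_*$, and
$$\|M-QQ^\top MQ'Q'^\top\|_F\le2\tau_* .$$

The noise in $M_d$ has expected squared norm at most $\lambda d^2$. Step 2 projects onto a space of dimension $O(L)$ that contains $M_d$, so it adds $O(\lambda)$ to the expected squared error. By Markov's inequality, with overall probability at least $3/4$, the projection $M^\circ$ satisfies
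$$\|M^\circ-M\|_F^2\le C_2(\varepsilon^2+\lambda).$$

It remains to remove the term $\lambda$. If $\|W\|_{1,2}\le1/2$, then $\|M-MW\|_F\ge\|M\|_F/2$. Hence $\varepsilon^2\ge\frac12\min\{\|M\|_F^2,\lambda\}$. Output zero when $\|M^\circ\|_F\le(1+\sqrt{3C_2})\sqrt\lambda$.

- If $\|M\|_F^2\le\lambda$, then $\varepsilon^2\le2\lambda$ and the output is zero. Its squared error is $\|M\|_F^2\le2\varepsilon^2$.
- Otherwise $\lambda\le2\varepsilon^2$, and thresholding moves the output by $O(\sqrt\lambda)$.

In both cases the squared error is $O(\varepsilon^2)$. A median of $O(\log(1/\delta))$ runs proves Theorem 2. ∎

### A.1 Proof of Proposition 6

Say that an unknown number $w\ge0$ has *price* $c$ and *slack* $\Lambda$ if, for every $\theta>0$, there is a test of cost $\tilde O(c/\theta)$ that w.h.p. accepts when $w\ge\theta$ and rejects when $w\le\theta/\Lambda$.

For example, suppose a vector $x$ can be estimated with mean squared error $\theta$ at cost $O(c/\theta)$, for every $\theta$. Then $\|x\|_2^2$ has price $c$ and slack 16. To test it, estimate $x$ within $\sqrt\theta/4$ by medians, and accept if the estimate has norm at least $3\sqrt\theta/4$.

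**Lemma 7.** *Let $w_1,\dots,w_n$ have price $c$ and slack $\Lambda$, and let $\theta>0$. At cost $\tilde O(nc/\theta)$ one can draw a set $J\subseteq[n]$ with the following properties. There are random numbers $q_i\in(0,1]$, known for $i\in J$, given which the events $i\in J$ are independent with probabilities $q_i$. W.h.p., for all $i$,*
$$\min\{1,w_i/\theta\}\le q_i\le\max\{2\Lambda w_i/\theta,\ 1/n\}.\tag{2}$$

Note that (2) implies $(1/q_i-1)w_i\le\theta$.

**Lemma 8.** *If $Q$ is known and has $K$ orthonormal columns, then $\|(I-QQ^\top)M_{\cdot j}\|_2^2$ has price $n(K+1)$ and slack $\Lambda_0=O(L)$.*

Set $\gamma=\tau^2/d$ and $D=d/h$. Every cost below is $\tilde O(n^2d^2/\tau^2)$, which is $\tilde O(m)$ because $\tau^2\ge\lambda d^2$. If the routine aborts, it returns its current basis. The cost bounds hold whether or not the further hypotheses of the proposition do.

**Removing large columns.** Test every column residual at threshold $\gamma$, and abort if more than $\Lambda_0d$ columns are accepted. W.h.p. there is no abort, since each accepted column has squared residual above $\gamma/\Lambda_0$ and the total is at most $\tau^2$.

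Estimate each accepted column within distance $\sqrt\gamma$, at cost $\tilde O(n^2/\gamma)$ each, and add the estimates to the span of $Q$. From now on $Q$ is the enlarged basis, with $K=\tilde O(d)$ columns. Write $P=QQ^\top$ and $E=(I-P)M$. W.h.p.,
$$\|E\|_F\le\tau,\qquad\max_j\|E_{\cdot j}\|_2^2\le\gamma.\tag{3}$$

**Choosing targets.** Apply Lemmas 7 and 8 with $w_j=\|E_{\cdot j}\|_2^2$ and $\theta=h\gamma$. Let $S$ be the $n\times k$ matrix with columns $e_j/\sqrt{q_j}$ for $j\in J$, and put $G=ES$. Abort unless
$$k\le3\Lambda_0d/h^2,\qquad\|S\|_F^2\le n/h.\tag{4}$$

Condition on numbers $q_j$ satisfying (2). Then $\mathbb ESS^\top=I$, $\mathbb Ek\le3\Lambda_0d/h$ and $\mathbb E\|WS\|_{1,2}\le d$. Also
$$\mathbb E\|GG^\top-EE^\top\|_F^2=\operatorname{Var}\|G\|_F^2=\sum_j(1/q_j-1)w_j^2\le h\tau^4/d .$$
By Markov's inequality, except with probability $O(h)$, we have (4) together with
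$$\|WS\|_{1,2}\le D,\qquad\|GG^\top-EE^\top\|_F\le\frac{\tau^2}{20\sqrt d},\qquad\big|\|G\|_F^2-\|E\|_F^2\big|\le\frac{\tau^2}{20}.\tag{5}$$
In particular $\|G\|_F^2\le2\tau^2$.

**Synthesizing the targets.** In the next two lemmas $Q$ and $S$ are fixed. The cost bounds use only (4), and the accuracy claims assume (3)–(5).

**Lemma 9.** *At cost $\tilde O(m)$ one can compute $F_1,\dots,F_n\in\mathbb R^k$ such that, w.h.p., $\max_j\|F_j-G^\top E_{\cdot j}\|_2=O(h^2\gamma)$.*

**Lemma 10.** *Given such vectors, at cost $\tilde O(m)$ one can compute $X\in\mathbb R^{n\times k}$ such that, for an event $\mathcal E$ that holds w.h.p.,*
$$\mathbb E\big[\|G-X\|_F^2\,\mathbf 1_{\mathcal E}\big]\le2\|G-EWS\|_F^2+O(h\tau^2).$$

**Extending the basis.** Let $\Pi$ project onto the top $2d$ left singular vectors of $X$, or onto all of them if there are fewer. The routine ends by adding these vectors to the span of $Q$. It suffices to show $\|(I-\Pi)E\|_F\le\tau/2$.

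The nuclear norm of $W$ is at most $\|W\|_{1,2}\le d$. So $W=W_1+W_2$, where $W_1$ has rank at most $2d$ and $W_2$ has spectral norm at most $1/2$. The matrix $E_0=EW_1(I-W_2)^{-1}$ has rank at most $2d$, and
$$\|E-E_0\|_F=\|(E-EW)(I-W_2)^{-1}\|_F\le2\varepsilon .$$
Since $\mathbb ESS^\top=I$, we get $\mathbb E\|G-E_0S\|_F^2\le4\varepsilon^2$ and $\mathbb E\|G-EWS\|_F^2\le\varepsilon^2$. By Lemma 10 and Markov's inequality, both $\|G-X\|_F$ and $\|G-E_0S\|_F$ are at most $\tau/20$, except with probability $O(h+\varepsilon^2/\tau^2)$.

As $\Pi X$ is a best approximation of $X$ of rank at most $2d$,
$$\|(I-\Pi)G\|_F\le\|G-X\|_F+\|X-E_0S\|_F\le3\tau/20 .$$
Finally, by (5),
$$\begin{aligned}\|(I-\Pi)E\|_F^2&=\|(I-\Pi)G\|_F^2+\big(\|E\|_F^2-\|G\|_F^2\big)+\langle\Pi,GG^\top-EE^\top\rangle\\&\le\Big(\frac9{400}+\frac1{20}+\frac{\sqrt2}{20}\Big)\tau^2<\frac{\tau^2}4 .\end{aligned}$$
This proves the proposition. ∎

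### A.2 Proofs of the Technical Lemmas

#### A.2.1 Proof of Lemma 7

Let $b=\lceil\log_2n\rceil$. For $\ell=0,\dots,b-1$, imagine testing $w_i$ at threshold $\theta2^{-\ell-1}$. Set $q_i=2^{-\ell}$ for the first $\ell$ that accepts, and $q_i=2^{-b}$ if none does.

Suppose all tests are correct. If $q_i<1$, the test at threshold $\theta q_i$ rejected, so $w_i<\theta q_i$. If $q_i>2^{-b}$, the test at threshold $\theta q_i/2$ accepted, so $w_i>\theta q_i/(2\Lambda)$. This gives (2).

Draw independent uniform numbers $\omega_i\in[0,1]$, and let $J=\{i:\omega_i\le q_i\}$. To decide whether $i\in J$, and to learn $q_i$ if so, it is enough to run the tests with $2^{-\ell}\ge\omega_i$. Test $\ell$ is then run with probability $2^{-\ell}$ and has cost $\tilde O(c2^\ell/\theta)$. Summing over $i$ and $\ell$ gives the claimed cost. ∎

#### A.2.2 Proof of Lemma 8

Fix $\theta$, and let $\kappa$ be a large multiple of $L$. Multiplying a reading of $M_{\cdot j}$ at variance $v$ by $Q^\top$ estimates $Q^\top M_{\cdot j}$ with mean squared error at most $Kv$. So at cost $\tilde O(nK/\theta)$, medians give a vector $g$ with $\|g-Q^\top M_{\cdot j}\|_2^2\le\theta/(128\kappa)$ w.h.p.

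Put $x=M_{\cdot j}-Qg$. Then $\|x\|_2^2$ exceeds the squared residual by an amount between $0$ and $\theta/(128\kappa)$. Each $x_i^2$ has price 1 and slack 16, since $Qg$ is known.

Apply Lemma 7 to the numbers $x_i^2$ with threshold $\theta/\kappa$. Accept if some $q_i=1$ or if $|J|\ge\kappa/2$.

- If $\|x\|_2^2\ge\theta$, then some $q_i=1$ or $\sum_iq_i\ge\kappa$.
- If $\|x\|_2^2\le\theta/(64\kappa)$, then every $q_i\le1/2$ and $\sum_iq_i\le3/2$.

By Chernoff's bound, w.h.p. the test accepts in the first case and rejects in the second. We may take $\Lambda_0=128\kappa$. ∎

#### A.2.3 Proof of Lemma 9

Let $\beta=h^4$ and $v=\beta\tau^2/(k+K+D)^2$. Then $n^2/v=\tilde O(m)$, and
$$kv,\ Kv,\ dv\le\beta\gamma,\qquad kKv\le\tau^2,\qquad v\tau^2\le\beta\gamma^2,\qquad D\sqrt v\le h^2\tau.\tag{6}$$
Reading a row of $MS$ at variance $v$ has cost $2\|S\|_F^2/v=\tilde O(n/v)$.

We first subtract most of the component in the span of $Q$. Take readings $M+N_1$ and $MS+N_2$ at variance $v$, and put
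$$\bar E=M-P(M+N_1)=E-PN_1,\qquad\bar G=MS-P(MS+N_2)=G-PN_2 .$$
The subtracted matrices are known, so entries of $\bar E$ and $\bar G$ can be read at the same cost as those of $M$ and $MS$. By (6), $\mathbb E\|\bar E_{\cdot j}\|_2^2\le2\gamma$ and $\mathbb E\|\bar G\|_F^2\le3\tau^2$. Since $PE=0$ and $PG=0$,
$$\mathbb E\|\bar G^\top\bar E_{\cdot j}-G^\top E_{\cdot j}\|_2^2=\mathbb E\|N_2^\top P(N_1)_{\cdot j}\|_2^2\le kKv^2\le\beta\gamma^2.\tag{7}$$

The numbers $\|\bar G_{i\cdot}\|_2^2$ have price $k\|S\|_F^2=\tilde O(nd)$ and slack 16. Apply Lemma 7 with $\theta=\beta\gamma$, at cost $\tilde O(n^2d/\gamma)=\tilde O(m)$. Call the resulting set of rows $J'$ and its probabilities $p_i$.

For $i\in J'$, read row $i$ of $\bar E$ and row $i$ of $\bar G$ at variance $p_iv$, obtaining $\hat E_{i\cdot}$ and $\hat G_{i\cdot}$. Row $i$ is read with probability $p_i$, so the cost is $\tilde O(n^2/v)$. Define
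$$\hat F_j=\sum_{i\in J'}\hat E_{ij}\hat G_{i\cdot}^\top/p_i .$$
Given $N_1$, $N_2$ and probabilities satisfying (2), this vector has mean $\bar G^\top\bar E_{\cdot j}$. Its total variance is at most
$$\sum_i\Big[\frac{(\bar E_{ij}^2+p_iv)(\|\bar G_{i\cdot}\|_2^2+kp_iv)}{p_i}-\bar E_{ij}^2\|\bar G_{i\cdot}\|_2^2\Big]\le(\beta\gamma+kv)\|\bar E_{\cdot j}\|_2^2+v\|\bar G\|_F^2+kv^2\sum_ip_i .$$
Here $\sum_ip_i\le1+32\|\bar G\|_F^2/(\beta\gamma)$, and this bound has expectation $O(d/\beta)$. By (6), each of the three terms therefore contributes $O(\beta\gamma^2)$ in expectation.

Together with (7), this shows that for each $j$, $\|\hat F_j-G^\top E_{\cdot j}\|_2=O(h^2\gamma)$ with probability at least $3/4$. Repeat the whole construction $O(L)$ times, and let $F_j$ be the median for each $j$. ∎

#### A.2.4 Proof of Lemma 10

Keep $v$ from the previous proof. Let $\eta=h^3/d$ and $T=\lceil\eta^{-1}\log(1/h)\rceil=\tilde O(d)$.

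For each column of $M$, store $O(L)$ readings at variance $v$. For a matrix $X$ independent of them, multiplying them by $X^\top$ and taking the median estimates $X^\top M_{\cdot j}$ within $6\sqrt v\|X\|_F$ w.h.p.

Start from $X_0=0$. For $t=0,\dots,T-1$, do the following.

1. For every $j$, let $\hat s_j$ be $F_j$ minus the stored estimate of $X_t^\top M_{\cdot j}$.
2. Let $j_t$ be the smallest index maximizing $\|\hat s_j\|_2$. Let $z_t$ be a unit vector with $\langle\hat s_{j_t},z_t\rangle=\|\hat s_{j_t}\|_2$.
3. Read column $j_t$ at variance $\gamma/n$, and multiply by $I-P$ to get $y_t$. Set $X_{t+1}=(1-\eta)X_t+\eta D\,y_tz_t^\top$.
4. Replace the stored readings of column $j_t$ by fresh ones.

Output $X=X_T$. The cost is $\tilde O\big(n^2/v+T(n^2/\gamma+n/v)\big)$, which is $\tilde O(m)$ because $d\le2n$.

**The stored readings remain valid.** Fix $j$ and $t_0\le t$. Suppose column $j$ received fresh readings just before step $t_0$. Consider the run that uses the same randomness but ignores $j$ from step $t_0$ on. Its iterate at time $t$ is independent of those readings. If the actual run still holds those readings at step $t$, then it has not selected $j$ in the meantime, and the two iterates coincide.

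A union bound over $(j,t_0,t)$ now shows that w.h.p. every stored estimate that is used has error at most $6\sqrt v\|X_t\|_F$. Let $\mathcal E_t$ be the event that this holds through step $t$, and let $\mathcal E=\mathcal E_{T-1}$. The event $\mathcal E_t$ is determined before $y_t$ is drawn.

**Progress in one step.** Put $Z_t=G-X_t$ and $b=\|G-EWS\|_F$. Since $PX_t=0$, we have $X_t^\top M=X_t^\top E$. So on $\mathcal E_t$, each $\hat s_j$ is within
$$\xi_t=O(h^2\gamma)+6\sqrt v\,(\|Z_t\|_F+2\tau)$$
of $Z_t^\top E_{\cdot j}$. By duality of the $\ell_{1,2}$ and $\ell_{\infty,2}$ norms, and by (5),
$$\langle Z_t,EWS\rangle\le D\max_j\|Z_t^\top E_{\cdot j}\|_2\le\langle Z_t,DE_{\cdot j_t}z_t^\top\rangle+2D\xi_t .$$
Using $Dh^2\gamma=h\tau^2$ and (6), we obtain
$$\langle Z_t,G-DE_{\cdot j_t}z_t^\top\rangle\le b\|Z_t\|_F+2D\xi_t\le\tfrac12\|Z_t\|_F^2+b^2+O(h\tau^2).$$

Now $Z_{t+1}=(1-\eta)Z_t+\eta(G-Dy_tz_t^\top)$. Given the past, $y_t$ has mean $E_{\cdot j_t}$, and $\mathbb E\|y_t\|_2^2\le2\gamma$ by (3). Hence
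$$\mathbb E\|G-Dy_tz_t^\top\|_F^2\le4\tau^2+4D^2\gamma\le8h\tau^2/\eta .$$
Expanding the square gives, on $\mathcal E_t$,
$$\mathbb E\big[\|Z_{t+1}\|_F^2\mid\text{past}\big]\le(1-\eta)\|Z_t\|_F^2+\eta\big(2b^2+O(h\tau^2)\big).$$
The events $\mathcal E_t$ decrease, so this inequality can be iterated. Since $(1-\eta)^T\|Z_0\|_F^2\le2h\tau^2$, the lemma follows. ∎

## Appendix B. Proof of Corollary 3

We use the Bayesian form of (1). Let $x\sim N(0,M^\top M/n)$, and observe each $x_j$ with independent Gaussian noise of variance $1/\pi_j$. The posterior covariance is
$$\Gamma(\pi)=\tfrac1nM^\top\big(I+\tfrac1nM\operatorname{diag}(\pi)M^\top\big)^{-1}M .$$
The posterior mean is the best linear estimator. So, with $0/0=0$,
$$\phi(\pi):=\operatorname{tr}\Gamma(\pi)=\min_W\Big\{\tfrac1n\|M-MW\|_F^2+\sum_j\|W_{j\cdot}\|_2^2/\pi_j\Big\}.\tag{8}$$
The expression in braces is jointly convex. Hence $\phi$ is convex. It is also nonincreasing and satisfies $\phi(2\pi)\ge\phi(\pi)/2$. As noted after Definition 1, its minimum over $\sum_j\pi_j\le m/n$ is $\rho_m(M)/n$.

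Write $H(p)=V^\top\operatorname{diag}(p)V$. Substituting the SVD and $\pi=(m/n)p$ gives
$$\rho_m(M)=\min_p\operatorname{tr}\big(\Sigma^{-2}+H(p)/\lambda\big)^{-1},\tag{9}$$
where $p$ ranges over probability vectors. Dropping $\Sigma^{-2}$ shows $\rho_m(M)\le\lambda\mathcal A(V)$. Applying this to $M^\top$ as well gives the error bound.

If $p^*$ attains $\mathcal A=\mathcal A(V)$, then $H(p^*)\succeq I/\mathcal A$, so $\Sigma^{-2}\preceq(\mathcal A/\sigma_r^2)H(p^*)$. The matrix inverted in (9) is therefore at most $(\mathcal A/\sigma_r^2+1/\lambda)H(p')$ for a mixture $p'$ of $p$ and $p^*$. This gives
$$\rho_m(M)\ge\big(\sigma_r^{-2}+(\lambda\mathcal A)^{-1}\big)^{-1}\ge\tfrac12\min\{\lambda\mathcal A,\sigma_r^2\}.$$

Finally, the uniform $p$ gives $\mathcal A\le nr$. For every $p$, $\operatorname{tr}H(p)^{-1}\ge r^2/\operatorname{tr}H(p)\ge nr/\mu(V)$. ∎

## Appendix C. Proof of Theorem 4

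We perturb the rows of $M$ by the uncertainty that the optimal design leaves behind. The following lemma ensures that this does not inflate $\rho_m(M^\top)$.

**Lemma 11.** *Every minimizer in (1) satisfies $\|W\|_F^2\le n$.*

**Proof.** Assume $w=\|W\|_{1,2}>0$, and put $B=M^\top M/(\lambda w)$. The optimality condition is $B(I-W)=Z$, where every row of $Z$ has norm at most one, and $Z_{j\cdot}=W_{j\cdot}/\|W_{j\cdot}\|_2$ whenever $W_{j\cdot}\ne0$.

Thus $W=\Theta Z$ with $\Theta=\operatorname{diag}(\|W_{j\cdot}\|_2)$. Solving for $Z$,
$$Z=(I+B\Theta)^{-1}B=B^{1/2}(I+B^{1/2}\Theta B^{1/2})^{-1}B^{1/2}.$$
So $Z$ is symmetric and positive semidefinite, and $\Theta^{1/2}Z\Theta^{1/2}\preceq I$.

Let $x_j=\Theta_{jj}^{1/2}Z^{1/2}e_j$. Then $\sum_jx_jx_j^\top\preceq I$, and $x_j^\top Zx_j=\Theta_{jj}\|Z_{j\cdot}\|_2^2=\Theta_{jj}$. Since $\|x_j\|_2\le1$,
$$\|W\|_F^2=\sum_j(x_j^\top Zx_j)^2\le\sum_j\|Zx_j\|_2^2\le\|Z\|_F^2\le n .\qquad∎$$

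Write $R=R_m(M)$ and $\rho=\rho_m(M)$. After transposing if necessary, assume $\rho\ge R/2$. The case $R=0$ is trivial. Let $\pi^*$ minimize $\phi$ subject to $\sum_j\pi_j\le m/n$. Let $\Delta$ have independent rows distributed as $N(0,\Gamma(\pi^*))$, and set $M'=M+\Delta$.

**The perturbed matrix lies in the neighborhood.** The rows of $\Delta$ lie in the row space of $M$, so the rank does not increase. Also $\mathbb E\|\Delta\|_F^2=\rho$.

Since $n\Gamma(\pi^*)\preceq M^\top M$, each entry of $\Delta$ has variance at most $\|M\|_\infty^2$. The entrywise condition therefore fails with probability at most $2n^{-6}<1/10$.

Let $W$ and $W'$ be minimizers in (1) for $M$ and $M^\top$. Then
$$\mathbb E\|\Delta(I-W)\|_F^2\le\|M(I-W)\|_F^2\le\rho ,$$
and by Lemma 11,
$$\mathbb E\|\Delta^\top(I-W')\|_F^2=\|I-W'\|_F^2\,\rho/n\le4\rho .$$
Using the same $W,W'$ for $M'$ gives $\mathbb ER_m(M')\le6R$. By Markov's inequality, $M'\in\mathcal N_m(M)$ with probability at least $7/10$.

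**The perturbed matrix cannot be estimated.** Let $N_i\in\mathbb R^n$ count the queries in row $i$. The likelihood of a transcript is a product of Gaussian densities and of factors that do not involve $\Delta$. So, despite adaptivity, the rows of $\Delta$ are conditionally independent Gaussians with covariances $\Gamma(\pi^*+N_i)$.

Let $\bar N=\frac1n\sum_iN_i$, whose entries sum to at most $m/n$. By the properties of (8), the total posterior variance is
$$s=\sum_i\phi(\pi^*+N_i)\ge n\phi(\pi^*+\bar N)\ge\frac n2\,\phi\Big(\frac{\pi^*+\bar N}2\Big)\ge\frac\rho2\ge\frac R4 .$$

A Gaussian vector $g$ with any mean and total variance $s$ satisfies $\mathbb Ee^{-t\|g\|_2^2}\le(1+2ts)^{-1/2}$ for $t>0$. Taking $t=25/(2s)$ gives
$$\mathbb P(\|g\|_2^2\le s/25)\le\sqrt{e/26}<1/3 .$$
Apply this to $M'-\hat M$, given the transcript. With probability at least $2/3-3/10>1/3$, we have both $M'\in\mathcal N_m(M)$ and $\|\hat M-M'\|_F^2\ge R/100$. Some fixed $M'\in\mathcal N_m(M)$ therefore has the required failure probability. ∎

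## Appendix D. Proof of Theorem 5

We have $n^{1-2\alpha}\le\|u\|_2^2\le n^{1-2\alpha}/(1-2\alpha)$. Each $M\in\mathcal P_\alpha$ has $\|M\|_\infty=1$, $\|M\|_F^2=\|u\|_2^4$ and $\mathcal A(U)=\mathcal A(V)=\|u\|_2^2$. By Corollary 3, a budget $m=O(n^2/\|u\|_2^2)=O(n^{1+2\alpha})$ suffices.

For the lower bounds, let $x$ be $u$ with independent random signs, and let $y$ be a uniformly random permutation of $u$. Guess the sign of $x_i$ by that of $\langle\hat M_{i\cdot},y\rangle$. A wrong guess contributes at least $n^{-2\alpha}\|u\|_2^2$ to the squared error.

Put $I_i=u_i^2\sum_jN_{ij}y_j^2$. For fixed $x$ and $y$, flipping the sign of $x_i$ changes the law of the transcript by Kullback–Leibler divergence $2\,\mathbb E[I_i\mid x,y]$. By the inequalities of Pinsker and Jensen, guess $i$ is wrong with probability at least $(1-\sqrt{\mathbb EI_i})/2$.

Suppose that
$$\mathbb E\sum_{i,j}N_{ij}y_j^2\le n^{1+2\alpha}/16 .\tag{10}$$
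Then the average of $\mathbb EI_i$ over $i>n/2$ is at most $1/4$. The expected fraction of wrong guesses among these rows is thus at least $1/4$. With probability at least $1/7$, the fraction is at least $1/8$. In that case the squared error is at least
$$\frac n{16}\,n^{-2\alpha}\|u\|_2^2\ge\frac{1-2\alpha}{16}\|M\|_F^2 .$$
A successful method must therefore violate (10).

With $m$ queries, the left side of (10) is bounded as follows.

- For any method it is at most $m$, since $y_j^2\le1$.
- For a non-adaptive rule independent of $M$ it is at most $m\|u\|_2^2/n$, since $y$ is independent of the counts.
- For a leveraged rule it is at most $m\max\{\|u\|_2^2/n,\ \|u\|_4^4/\|u\|_2^2\}=m\|u\|_4^4/\|u\|_2^2$, since $\nu_j\propto y_j^2$.

These give the lower bounds $\Omega(n^{1+2\alpha})$, $\Omega(n^{1+4\alpha})$ and $\Omega(n^2/\|u\|_4^4)$. Finally, $\|u\|_4^4$ has order $n^{1-4\alpha}$, $\log n$ or $1$, according as $\alpha$ is below, equal to or above $1/4$. ∎
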